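# AN ITERATIVE ALGORITHM FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS BEYOND REFLEXIVE SPACES: COMPACTNESS AND THE RADON–NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a real Banach space, $X$ a closed norming subspace of $E^*$, and $\sigma=\sigma(E,X)$. We give a shrinking algorithm for a variational inequality with a continuous pseudomonotone $X$-valued operator, coupled with a fixed point problem of relatively nonexpansive type with $\sigma$-closed cuts. It converges in norm whenever a common solution lies in one of countably many prescribed convex sets that are $\sigma$-compact and have the Radon–Nikodým property. Conversely, for prescribed bounded $\sigma$-closed convex sets, both conditions are necessary for any method based on point evaluations to solve all monotone Lipschitz problems with a solution in those sets. This holds even for weak convergence with probability $3/4$. On the whole space, therefore, such a method exists for $E^*$-valued operators exactly when $E$ is reflexive. It exists for predual-valued operators on a dual space exactly when that space has the Radon–Nikodým property.

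Keywords: Shrinking projection algorithm, monotone map, relatively nonexpansive map, nonreflexive space, Radon–Nikodým property.

## 1. INTRODUCTION

Let $E$ be a real Banach space and let $C\subset E$ be nonempty, closed and convex. An operator $A:C\to E^*$ is said to be

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
- *pseudomonotone* if, for all $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

The first property implies the second. The variational inequality problem asks for $u\in C$ with

$$\langle Au,v-u\rangle\ge0\quad\forall v\in C. \tag{1}$$

We write $VI(C,A)$ for its solution set, $F(U)$ for the fixed point set of a map $U:C\to E$, and $\Omega=F(U)\cap VI(C,A)$.

Many methods for (1) descend from the extragradient method of Korpelevich [13]. In Hilbert spaces, Censor *et al.* [6] replaced its second projection by a projection onto a half-space. Nadezhkina and Takahashi [16] added a hybrid step and obtained strong convergence to a point of $\Omega$ for nonexpansive $U$.

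Minjibir, Osisiogu and Nnyaba [15] carried these ideas to 2-uniformly convex, uniformly smooth spaces. With the duality map $J$, Alber's functional $\phi$ and the generalized projection $\Pi$, their scheme is

$$\begin{cases}x_0\in C_0=C,\\ y_n=\Pi_CJ^{-1}(Jx_n-\mu Ax_n),\\ z_n=\Pi_{T_n}J^{-1}(Jx_n-\mu Ay_n),\\ w_n=J^{-1}((1-\alpha)Jx_n+\alpha JUz_n),\\ C_{n+1}=\{z\in C_n:\phi(z,w_n)\le\phi(z,x_n)-\alpha c(\phi(z_n,y_n)+\phi(y_n,x_n))\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0,\end{cases} \tag{2}$$

where $T_n$ is a half-space containing $C$ and $\mu,\alpha,c$ are suitable constants. They proved that $x_n\to\Pi_\Omega x_0$ if $A$ is monotone and Lipschitz, $U$ is relatively nonexpansive and $\Omega\ne\emptyset$.

Results of this kind have been extended in several ways. Ma [14] dispensed with knowledge of the Lipschitz constant. Alakoya and Mewomo [1] treated infinite families of multivalued maps, and Uba [20] treated countable systems in uniformly convex, uniformly smooth spaces. Ali *et al.* [3] used Bregman distances in reflexive spaces. For (1) alone, Ye and He [22] replaced monotonicity in Euclidean spaces by the existence of a Minty solution, and Díaz Millán [9] considered set-valued operators in Hilbert spaces. The strong convergence theorems for $\Omega$ known to us all assume at least reflexivity. This excludes $\ell_1$, $L_1$ and the trace class, and leaves open which assumptions on the space are really needed.

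The purpose of this paper is to determine those assumptions. Theorem 1 proves strong convergence when a solution lies in one of a prescribed sequence of convex sets with two properties: the Radon–Nikodým property, and compactness in the weak topology generated by the space where $A$ takes its values. Theorem 2 shows that both properties are necessary for every method based on point evaluations, already for monotone Lipschitz $A$ and $U=I$.

Several tools are borrowed. Shrinking sets are due to Takahashi *et al.* [19], and cuts given by Minty's inequality appear in [4, 22]. Kimura and Takahashi [12] deduced convergence from the behaviour of projections along decreasing sets. Our substitute for $\Pi$ is the slicing selection of Ghoussoub, Maurey and Schachermayer [10]. Building a bad instance in response to a method is the technique of Nemirovski and Yudin [18]. Related in spirit are the role of norming subspaces in regularizing linear equations [21] and the game characterization of the Radon–Nikodým property in [8]. What we believe to be new is the convergence theorem outside reflexive spaces, together with its converse.

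## 2. PRELIMINARY

Throughout, $X$ is a closed subspace of $E^*$ which is *norming*, that is,

$$\|x\|=\sup\{f(x):f\in X,\ \|f\|\le1\}\quad\forall x\in E.$$

We put $\sigma=\sigma(E,X)$. The main cases are $X=E^*$, where $\sigma$ is the weak topology, and $E=X^*$, where it is the weak\* topology. In general $E$ is isometrically a closed subspace of $X^*$, and $\sigma$ is the restriction of the weak\* topology. Closed balls are $\sigma$-closed. Topological terms without a prefix refer to the norm, as do the distance $d$ and diameters.

A bounded closed convex set has the *Radon–Nikodým property* (RNP) if each of its nonempty subsets has nonempty open slices of arbitrarily small diameter. A space has the RNP if its unit ball does.

**Lemma 1** (see Bourgin [5, Chapters 3 and 4], Namioka [17]). *A $\sigma$-compact convex set has the RNP if and only if each of its nonempty subsets has nonempty relatively $\sigma$-open subsets of arbitrarily small diameter. Weakly compact convex sets and separable $\sigma$-compact convex sets have the RNP.*

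We call $\Phi:E\times E\to[0,\infty)$ a *Lyapunov function* if

(L1) $\Phi(x,x_n)\to0$ whenever $x_n\to x$;

(L2) $\{z\in E:\Phi(z,a)\le\Phi(z,b)\}$ is $\sigma$-closed for all $a,b\in E$.

A map $U:C\to E$ is *$\Phi$-quasi-nonexpansive* if $\Phi(p,Ux)\le\Phi(p,x)$ for $p\in F(U)$ and $x\in C$. It is *$\Phi$-closed* if $x_n\to x$ in $C$ and $\Phi(x,Ux_n)\to0$ imply $Ux=x$. Here are four examples.

(i) If $E$ is smooth and $X=E^*$, take Alber's functional [2], $\phi(z,x)=\|z\|^2-2\langle Jx,z\rangle+\|x\|^2$.

(ii) More generally, take $\Phi(z,x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle$, where $g$ is continuous, convex and Gâteaux differentiable with $\nabla g(E)\subset X$. Local boundedness of $\nabla g$ gives (L1). The sets in (L2) are given by $\sigma$-continuous affine inequalities.

(iii) If $E=\ell_1(\Gamma)$ and $X=c_0(\Gamma)$, take $\Phi(z,x)=\|z-x\|_1$. The series $\sum_i(|z(i)-a(i)|-|z(i)-b(i)|)$ is dominated by $\sum_i|a(i)-b(i)|$. It is therefore $\sigma$-continuous in $z$, which gives (L2). Every nonexpansive map is $\Phi$-closed and $\Phi$-quasi-nonexpansive.

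(iv) In any space, $\Phi=0$ and $U=I$ give problem (1) alone.

Recall that $U$ is *relatively nonexpansive* if $F(U)\neq\emptyset$, $U$ is $\phi$-quasi-nonexpansive, and $x_n\rightharpoonup x$ together with $x_n-Ux_n\to0$ implies $Ux=x$. In smooth uniformly convex spaces, such maps are $\phi$-closed by the next lemma.

**Lemma 2** (Kamimura and Takahashi [11]). *Let $E$ be smooth and uniformly convex. If $\phi(a_n,b_n)\to0$ and one of the two sequences is bounded, then $\|a_n-b_n\|\to0$.*

Now fix bounded, convex, $\sigma$-closed sets $Z_0,Z_1,\dots\subset C$ with nonempty union $Z$. They describe where a solution is known to lie. If $C$ is $\sigma$-closed and nothing is known, we intersect $C$ with growing balls, so that $Z=C$.

Call $K\subset C$ *admissible* if it is relatively $\sigma$-closed in $C$ and meets $Z$. A *selector* assigns to each admissible $K$ a point $\pi K\in K\cap Z$ so that, for admissible sets,

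(S1) $\pi K\in K'\subset K$ implies $\pi K'=\pi K$;

(S2) if $K_n$ decreases to $K=\bigcap_nK_n$, then $\|\pi K_n-\pi K\|\to0$.

A *convex selector* is defined in the same way on convex admissible sets only.

The following construction is that of [10]. We prove the form we need.

**Lemma 3** (cf. Ghoussoub, Maurey and Schachermayer [10]). *If every $Z_m$ is $\sigma$-compact and has the RNP, there is a selector such that $\pi K$ lies in the first $Z_m$ that meets $K$.*

*Proof.* First consider one nonempty set $B=Z_m$. For each $k\ge1$, Lemma 1 gives a decreasing transfinite family of $\sigma$-compact sets $B^k_\alpha$, starting at $B$ and ending at $\emptyset$. At successor steps we remove a nonempty relatively $\sigma$-open set of diameter at most $1/k$. At limit steps we intersect.

Let $K\subset B$ be nonempty and $\sigma$-compact. By compactness there is a largest ordinal $\alpha=\alpha_k(K)$ with $K\cap B^k_\alpha\ne\emptyset$. The set $R_kK=K\cap B^k_\alpha$ misses $B^k_{\alpha+1}$, so its diameter is at most $1/k$. Put $K^{[0]}=K$ and $K^{[k]}=R_kK^{[k-1]}$. Let $\pi_mK$ be the unique point of $\bigcap_kK^{[k]}$.

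Suppose $K'$ is $\sigma$-compact and $\pi_mK\in K'\subset K$. By induction on $k$, the same ordinals are chosen for $K'$ as for $K$, and $(K')^{[k]}=K'\cap K^{[k]}$. This gives (S1).

Suppose $K_n\downarrow K$. The ordinals $\alpha_k(K_n)$ are nonincreasing in $n$, hence eventually constant. By compactness their final value is $\alpha_k(K)$. Thus $R_kK_n\downarrow R_kK$ from some index on. By induction, for each $k$ we have $K_n^{[k]}\downarrow K^{[k]}$ from some index on. For large $n$, both $\pi_mK_n$ and $\pi_mK$ then lie in $K_n^{[k]}$, so they are at most $1/k$ apart. This gives (S2).

For admissible $K$, let $m(K)$ be the first index with $K\cap Z_m\ne\emptyset$, and put $\pi K=\pi_{m(K)}(K\cap Z_{m(K)})$. In the situation of (S1), $m(K')=m(K)$. In that of (S2), compactness gives $m(K_n)=m(K)$ for large $n$. Both properties follow. □

In the usual cases a convex selector is an ordinary minimization.

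**Lemma 4.** *Let $Z=C$ be $\sigma$-closed, and let its bounded $\sigma$-closed subsets be $\sigma$-compact. Fix $x_0\in C$. Then $\pi K=\operatorname{argmin}_Kh$ is a convex selector in each of these cases:*

*(i) $E$ is smooth and uniformly convex, $X=E^*$ and $h=\phi(\cdot,x_0)$, so that $\pi K=\Pi_Kx_0$;*

*(ii) $E=\ell_1(\Gamma)$, $X=c_0(\Gamma)$ and $h(z)=\|z-x_0\|_1+\|z-x_0\|_2^2$;*

*(iii) $(d_i)$ is a dense sequence in $C$ and $h(z)=\sum_i2^{-i}(1+\|d_i\|)^{-2}\|z-d_i\|^2$.*

*Proof.* Each $h$ is $\sigma$-lower semicontinuous and strictly convex, with bounded sublevel sets. In (iii), which is a standard renorming device, equality in the convexity inequality for $z,z'$ forces $\|z-d_i\|=\|z'-d_i\|$ for all $i$, hence $z=z'$.

We claim that if a bounded net $z_\beta$ in $C$ is $\sigma$-convergent to $z$ and $h(z_\beta)\to h(z)$, then $z_\beta\to z$ in norm. In (i), $\|z_\beta\|\to\|z\|$ and uniform convexity applies. In (ii) and (iii), lower semicontinuity forces each summand of $h$ to converge. In (ii), coordinatewise convergence and convergence of the $\ell_1$ norms give the claim. In (iii), $\limsup\|z_\beta-z\|\le2\|z-d_i\|$ for every $i$.

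Minimizers exist and are unique, and (S1) is clear. If $K_n\downarrow K$, then $h(\pi K_n)\le h(\pi K)$. Hence every subnet of $(\pi K_n)$ has a further subnet that is $\sigma$-convergent to some $z\in K$, along which

$$h(z)\le\liminf h(\pi K_n)\le\limsup h(\pi K_n)\le h(\pi K).$$

So $z=\pi K$, and the claim gives (S2). □

The last lemma turns a list of half-spaces, called *cuts*, into a monotone Lipschitz operator. It allows us to add cuts without changing values already revealed to a method. Put $\chi(t)=\int_0^t\min\{1,\max\{0,s\}\}\,ds$.

**Lemma 5.** *For $i\ge1$ let $f_i\in X$ with $\|f_i\|=1$, $c_i\in\mathbb R$ and $\Lambda_i\ge0$. Define $\Psi_0=0$ and*

$$\Psi_i=\Psi_{i-1}+\varepsilon_i\,\chi(f_i-c_i-\Lambda_i\Psi_{i-1}),\qquad \varepsilon_i=2^{-i-1}(1+\Lambda_i+|c_i|)^{-2}. \tag{3}$$

*Then $\Psi_\infty=\lim_i\Psi_i$ exists, $\nabla\Psi_i\to\nabla\Psi_\infty$ uniformly, and the following hold.*

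*(i) For $m\le\infty$, $\Psi_m$ is nonnegative and convex, and $\nabla\Psi_m:E\to X$ is 1-Lipschitz.*

*(ii) For $m\le\infty$, $\Psi_m(x)=0$ if and only if $f_i(x)\le c_i$ for all $i\le m$.*

*(iii) If $\Psi_{i-1}>0$ on a compact set $W$ and $\Lambda_i$ is large enough, then $\nabla\Psi_i=\nabla\Psi_{i-1}$ on $W$.*

*Proof.* The function $(s,t)\mapsto s+\varepsilon_i\chi(t-\Lambda_is)$ is convex. It is nondecreasing in $s$, since $\varepsilon_i\Lambda_i\le1$ and $0\le\chi'\le1$. So $\Psi_i$ is convex by induction. Moreover,

$$\nabla\Psi_i-\nabla\Psi_{i-1}=\varepsilon_i\,\chi'(f_i-c_i-\Lambda_i\Psi_{i-1})\,(f_i-\Lambda_i\nabla\Psi_{i-1}). \tag{4}$$

Suppose the supremum norm and the Lipschitz constant of $\nabla\Psi_{i-1}$ are at most $1-2^{1-i}$. Since $\chi'$ is 1-Lipschitz, both quantities for (4) are at most $\varepsilon_i((1+\Lambda_i)^2+\Lambda_i)\le2^{-i}$. This continues the induction.

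Also $0\le\Psi_i(x)-\Psi_{i-1}(x)\le2^{-i}(1+\|x\|)$. The convergence statements and (i) follow, because $X$ is closed. By (3), $\Psi_i(x)=0$ exactly when $\Psi_{i-1}(x)=0$ and $f_i(x)\le c_i$, which gives (ii). Finally, (4) vanishes on $W$ once $\Lambda_i\ge\max_W(f_i-c_i)/\Psi_{i-1}$. □

## 3. MAIN RESULT

In this section $E,X,C$ and $Z=\bigcup_mZ_m$ are as above, $\Phi$ is a Lyapunov function, $A:C\to X$ is continuous and $U:C\to E$ is $\Phi$-closed. Put

$$M=\{p\in C:\ \langle Ay,y-p\rangle\ge0\ \text{ and }\ \Phi(p,Uy)\le\Phi(p,y)\ \ \forall y\in C\}.$$

Let $(t_n)_{n\ge0}$ be the sequence $\frac12;\ \frac12,\frac14;\ \frac12,\frac14,\frac18;\dots$, and write $C(x)=\{v\in C:\|v-x\|\le1\}$. Given a selector $\pi$, the algorithm is

$$\begin{cases}C_0=C,\\ x_n=\pi C_n,\\ v_n\in C(x_n)\ \text{ with }\ \langle Ax_n,v_n\rangle\le\inf_{v\in C(x_n)}\langle Ax_n,v\rangle+\frac1{n+1},\\ y_n=x_n+t_n(v_n-x_n),\\ C_{n+1}=\{z\in C_n:\langle Ay_n,z-y_n\rangle\le0,\ \ \Phi(z,Ux_n)\le\Phi(z,x_n)\}.\end{cases} \tag{5}$$

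If the sets $\{z:\Phi(z,Ux)\le\Phi(z,x)\}$ are convex, then so are $M$ and all $C_n$. In that case a convex selector may be used in (5) and in Theorem 1.

**Remark 1.** The sets $M$ and $C_n$ are relatively $\sigma$-closed in $C$, by (L2) and because $A(C)\subset X$. Since $x_n,y_n\in C$, induction gives $M\subset C_n$. Thus (5) is well defined whenever $M\cap Z\ne\emptyset$.

We always have $M\subset\Omega$. Indeed, let $p\in M$. Taking $y=p+t(v-p)$ and letting $t\downarrow0$ gives (1). Taking $y=p$ gives $\Phi(p,Up)\le\Phi(p,p)=0$, so $Up=p$ by $\Phi$-closedness. If $A$ is pseudomonotone and $U$ is $\Phi$-quasi-nonexpansive, the reverse inclusion holds by definition, and $M=\Omega$.

**Theorem 1.** *Let $E$ be a real Banach space, and let every $Z_m$ be $\sigma$-compact and have the RNP, so that a selector $\pi$ exists. Let $A:C\to X$ be continuous, let $U:C\to E$ be $\Phi$-closed, and suppose $M\cap Z\ne\emptyset$. Then the sequence generated by (5) converges strongly to a point of $\Omega$.*

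*In particular, this holds if such an $A$ is pseudomonotone, such a $U$ is $\Phi$-quasi-nonexpansive and $\Omega\cap Z\ne\emptyset$. The limit is then $\pi\Omega$.*

*Proof.* **Step 1:** *The sequence converges to a fixed point of $U$.*

The set $C_\infty=\bigcap_nC_n$ contains $M$, so it is admissible. By (S2), $x_n\to x^*:=\pi C_\infty$. Since $x^*\in C_{n+1}$, (L1) gives

$$\Phi(x^*,Ux_n)\le\Phi(x^*,x_n)\to0.$$

Hence $Ux^*=x^*$.

**Step 2:** *The limit solves (1).*

Fix $v\in C$ with $\|v-x^*\|<1$, and fix $\epsilon>0$. Choose $t=2^{-j}$, $j\ge1$, such that $\|Ay-Ax^*\|\le\epsilon$ whenever $y\in C$ and $\|y-x^*\|\le2t$.

There are infinitely many $n$ with $t_n=t$. For all large such $n$ we have $v\in C(x_n)$ and $\|x_n-x^*\|\le t$. Then $\|y_n-x^*\|\le2t$ and $\|Ax_n-Ay_n\|\le2\epsilon$. The inequality $\langle Ay_n,x^*-y_n\rangle\le0$ reads

$$t\langle Ay_n,x_n-v_n\rangle\le\langle Ay_n,x_n-x^*\rangle.$$

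Therefore

$$\begin{aligned}\langle Ax_n,x_n-v\rangle&\le\langle Ax_n,x_n-v_n\rangle+\frac1{n+1}\\&\le2\epsilon+\frac{\|Ax^*\|+\epsilon}{t}\,\|x_n-x^*\|+\frac1{n+1}.\end{aligned}$$

Letting $n\to\infty$ along these indices, and then $\epsilon\to0$, gives $\langle Ax^*,v-x^*\rangle\ge0$. By convexity this extends to all $v\in C$. Thus $x^*\in\Omega$.

**Step 3:** *Identification of the limit.*

Under the additional hypotheses, $\Omega=M\subset C_\infty$ by Remark 1. Since $\pi C_\infty\in\Omega$, (S1) gives $x^*=\pi\Omega$. □

For the converse we must say what a method is. A *deterministic method* is a sequence of rules which, at step $n\ge1$, produce a query $q_n$ in the domain of $A$ and an iterate $u_n\in E$ from the earlier answers $Aq_1,\dots,Aq_{n-1}$. The rules are arbitrary and may use complete knowledge of $E$, $X$, $C$ and the sets $Z_m$. Iterates may be repeated, so any finite number of evaluations per iteration is allowed. This covers (2) and (5) with $U=I$, as well as inertial and line-search schemes.

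A *randomized method* is a deterministic method depending on a random parameter, such that $q_n$ and $u_n$ are strongly measurable for each operator in the class considered.

**Theorem 2.** *Let $E$ be a real Banach space, $X\subset E^*$ a closed norming subspace and $C\subset E$ a closed convex set. Let $Z_m\subset C$, $m\ge0$, be bounded convex $\sigma$-closed sets with nonempty union $Z$. The following are equivalent.*

*(a) Every $Z_m$ is $\sigma$-compact and has the RNP.*

*(b) A selector exists.*

*(c) Some deterministic method converges strongly to a point of $VI(C,A)$ for every continuous monotone $A:C\to X$ with $VI(C,A)\cap Z\ne\emptyset$.*

*(d) Some randomized method converges weakly to a point of $VI(C,A)$, with probability at least $3/4$, for every 1-Lipschitz $A:E\to X$ that is the gradient of a convex function and vanishes at a point of $Z$.*

*Proof.* Lemma 3 gives (a)⇒(b). The proof of Theorem 1 uses (a) only through the selector, so with $U=I$ and $\Phi=0$ it gives (b)⇒(c). Restricting operators to $C$ gives (c)⇒(d).

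Now fix a method as in (d) and a nonempty set $B=Z_m$. Let $\overline B$ be the weak\* closure of $B$ in $X^*$.

**Step 1:** *A construction of operators adapted to the method.*

We choose the data of Lemma 5 in stages, adding finitely many cuts at each stage. Let $\Psi^{(n)}$ be the function obtained after stage $n$, and let $A_n=\nabla\Psi^{(n)}$. We also choose compact convex sets $W_n\subset E$ on which $\Psi^{(n)}>0$. Start with $\Psi^{(0)}=0$ and $W_0=\emptyset$. Stage $n\ge1$ has three parts.

First, let $\tilde q_n,\tilde u_n$ be the $n$th query and iterate of the method run on $A_{n-1}$. Strongly measurable random vectors are tight, and closed convex hulls of compact sets are compact. So there is a compact convex $W_n\supset W_{n-1}$ with

$$\mathbb P(\tilde q_n,\tilde u_n\in W_n)\ge1-2^{-n}/100. \tag{6}$$

Second, choose a point or closed segment $S_n\subset\overline B$, disjoint from $W_n$, on which $f_i<c_i$ for all earlier cuts. Steps 2 and 3 give two rules for this choice.

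Third, let $w\in W_n$. The closed ball of $X^*$ with centre $w$ and radius $\frac34d(w,S_n)$ is weak\* compact and misses $S_n$. Separation gives $f\in X$ with $\|f\|=1$ and $c\in\mathbb R$ such that

$$\max_{S_n}f<c,\qquad f(w)-c>\tfrac12d(w,S_n). \tag{7}$$

The second inequality is an open condition on $w$. Hence finitely many pairs $(f,c)$ serve all $w\in W_n$. Append them as cuts. By Lemma 5(iii), choose their parameters $\Lambda_i$ so that the gradient does not change on $W_{n-1}$.

Every point of $W_n$ violates a new cut, so $\Psi^{(n)}>0$ on $W_n$. Since $S_n\subset\overline B$ satisfies the finitely many cuts strictly, so does some point of $B$. Thus $A_n$ belongs to the class in (d). This completes the stage.

Let $\Psi$ be the limit function and $A=\nabla\Psi$. These do not depend on the value of the random parameter. By construction,

$$A=A_k=A_n\ \text{ on }W_n\qquad\text{for all }k\ge n. \tag{8}$$

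Let $G$ be the event that $\tilde q_n,\tilde u_n\in W_n$ for every $n$. By (6), $\mathbb P(G)\ge0.99$. On $G$, the runs on $A$ and on every $A_k$ with $k\ge n-1$ have $n$th query $\tilde q_n$ and $n$th iterate $\tilde u_n$. This follows by induction on $n$: the earlier queries of all these runs are the points $\tilde q_j\in W_j$, $j<n$, and by (8) they receive the same answers.

In both of the following steps we shall check that $\Psi$ vanishes at a point of $B$. Then $A$ belongs to the class in (d). Moreover $VI(C,A)$, being the set of minimizers of $\Psi$ on $C$, consists of zeros of $\Psi$. Hence there is an event $\Sigma\subset G$ with $\mathbb P(\Sigma)\ge0.74$ on which $\tilde u_n$ converges weakly to a zero $u$ of $\Psi$. Such a limit satisfies

$$u\in\overline{\textstyle\bigcup_nW_n}^{\,\|\cdot\|},\qquad d(w,S_n)\le2\|w-u\|\quad(n\ge1,\ w\in W_n). \tag{9}$$

The first assertion holds because $\bigcup_nW_n$ is convex. The second follows from (7), since $f(u)\le c$ for every cut.

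**Step 2:** *$B$ is $\sigma$-compact.*

Suppose not. Since $\overline B$ is weak\* compact and $\overline B\cap E=B$, there is $\xi\in\overline B\setminus E$.

Choose distinct points $a_1,a_{-1}\in B$. Choose an affine function $\gamma$, with linear part in $X$, such that $\gamma(a_s)=3s$ for $s=\pm1$. As $\overline B$ is bounded, there is $\lambda\in(0,1)$ with

$$s\gamma\ge2\ \text{ on }(1-\lambda)a_s+\lambda\overline B\qquad(s=\pm1). \tag{10}$$

Each $S_n$ will be a segment with one end for each sign $s$, of the form

$$(1-\lambda)a_s+\lambda\Big(\sum_{i=1}^{k}2^{-i}b_i+2^{-k}\xi\Big),\qquad b_i\in B. \tag{11}$$

Here $k$ and the $b_i$ depend on $s$, and initially $k=0$ at both ends. Every point of such a segment has the form $e+r\xi$ with $e\in E$ and $r>0$. The segment therefore misses $E$, and in particular $W_n$.

To *refine* an end is to increase $k$ by one and choose $b_{k+1}\in B$. This moves the end by $\lambda2^{-k-1}(b_{k+1}-\xi)$. By taking $b_{k+1}$ weak\* close to $\xi$, we preserve the finitely many strict inequalities $f_i<c_i$ already imposed.

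We keep an *active sign* $s$, initially $1$. At stage $n$, we reverse it if

$$\mathbb P\big(s\gamma(\tilde u_n)>1\big)>0.7. \tag{12}$$

Whether or not it is reversed, we then refine the active end and call the resulting segment $S_n$.

Both ends converge in norm, to points $p_1$ and $p_{-1}$. At least one end is refined infinitely often. By (11), its limit lies in $B$. This limit satisfies every cut, so it is a zero of $\Psi$, and Step 1 applies.

On $\Sigma$, let $n\to\infty$ in (9) with $w$ fixed. We get $d(w,[p_{-1},p_1])\le2\|w-u\|$ for all $w\in\bigcup_nW_n$. Letting $w\to u$ yields

$$u\in[p_{-1},p_1]\cap E. \tag{13}$$

Suppose the sign is reversed only finitely often, and let $s$ be its final value. Then $p_s\in E$ and $p_{-s}\notin E$, so (13) forces $u=p_s$. On $\Sigma$, (10) gives $s\gamma(\tilde u_n)\to s\gamma(p_s)\ge2$. By Fatou's lemma, $\liminf_n\mathbb P(s\gamma(\tilde u_n)>1)\ge0.74$. So (12) causes a further reversal, a contradiction.

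Thus there are infinitely many reversals. For each sign $s$, (12) then holds for infinitely many $n$. Hence the event that $s\gamma(\tilde u_n)>1$ infinitely often has probability at least $0.7$. With probability at least $0.4$ this occurs for both signs, and then $\gamma(\tilde u_n)$ diverges. But it converges on $\Sigma$, and $0.4+0.74>1$. This contradiction proves that $B$ is $\sigma$-compact.

**Step 3:** *$B$ has the RNP.*

Suppose not. By Step 2 and Lemma 1, there are $\epsilon>0$ and a nonempty $D\subset B$ whose nonempty relatively $\sigma$-open subsets all have diameter greater than $\epsilon$. We carry out Step 1 afresh, with $S_n=\{z_n\}\subset D$ chosen as follows.

Let $V$ be the set of points of $D$ satisfying all earlier cuts strictly. It is relatively $\sigma$-open. It is nonempty, since it equals $D$ for $n=1$ and contains $z_{n-1}$ for $n>1$.

Cover $W_n$ by finitely many balls of radius $\epsilon/6$. The concentric closed balls of radius $\epsilon/2$ are $\sigma$-closed and have diameter at most $\epsilon$. Removing them from $V$ one at a time therefore leaves a nonempty relatively $\sigma$-open subset of $D$ each time. Let $z_n$ be a remaining point. Then $d(z_n,W_n)\ge\epsilon/3$.

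The sequence $(z_n)$ has a $\sigma$-cluster point in $B$. This point satisfies every cut, so it is a zero of $\Psi$, and Step 1 applies. On $\Sigma$, the second part of (9) gives $\|w-u\|\ge\epsilon/6$ for all $w\in\bigcup_nW_n$. This contradicts the first part of (9). Hence (a) holds. □

## 4. APPLICATION

We first recover the conclusion of [15], with (5) in place of (2).

**Corollary 1.** *Let $E$ be smooth and uniformly convex. Let $A:C\to E^*$ be continuous and pseudomonotone, let $U$ be relatively nonexpansive, and suppose $\Omega\ne\emptyset$. For $x_0\in C$, algorithm (5) with $\Phi=\phi$ and $\pi K=\Pi_Kx_0$ converges strongly to $\Pi_\Omega x_0$.*

*Proof.* Take $X=E^*$ and $Z=C$, and apply Theorem 1 with Lemmas 1, 2 and 4(i). □

In dual spaces, reflexivity can be replaced by the RNP.

**Corollary 2.** *Let $E=X^*$.*

*(i) Suppose that $E$ has the RNP and that $C$ is weak\* closed. Given $x_0\in C$ and $\delta>0$, there is a selector with the following property. For every continuous pseudomonotone $A:C\to X$ and every $\Phi$-closed, $\Phi$-quasi-nonexpansive $U$ with $\Omega\ne\emptyset$, algorithm (5) converges strongly to some $x^*\in\Omega$ with $\|x^*-x_0\|\le d(x_0,\Omega)+\delta$.*

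*(ii) Suppose that $E$ lacks the RNP, and let $C$ be $E$ or its unit ball. Then no method converges weakly to a solution, with probability at least $3/4$, for all solvable problems (1) with monotone Lipschitz $A:C\to X$.*

*Proof.* For (i), put $Z_m=\{z\in C:\|z-x_0\|\le m\delta\}$. These sets are weak\* compact and have the RNP. By Lemma 3 and Theorem 1, the limit lies in the first $Z_m$ that meets $\Omega$, which gives the estimate. Part (ii) follows from Theorem 2 with $Z=C$. □

Part (i) applies to $\ell_1(\Gamma)$, with $c_0(\Gamma)$-valued $A$ and any nonexpansive $U$. The set $\Omega$ need not be convex there. It also applies to every separable dual space. An example is the space of self-adjoint trace-class operators on a separable Hilbert space, with $A$ taking compact operators as values. There $U$ may be any trace-norm continuous map that is quasi-nonexpansive for the Hilbert–Schmidt distance, and the convergence is in trace norm.

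Part (i) even covers the dual of $C[0,\omega_1]$, which has the RNP but, by a theorem of Talagrand, no equivalent strictly convex dual norm [7, Chapter VII]. Part (ii) applies to $\ell_\infty$, to $L_\infty[0,1]$ and to the space of measures on $[0,1]$.

Finally, we place no restriction on the values of $A$.

**Corollary 3.** *Let $C$ be a nonempty closed convex subset of any real Banach space $E$. There is a deterministic method converging strongly to a solution of every solvable problem (1) with monotone Lipschitz $A:C\to E^*$ if and only if the bounded closed convex subsets of $C$ are weakly compact. The same holds for weak convergence. For $C=E$, the condition is reflexivity.*

*Proof.* Apply Theorem 2 with $X=E^*$ and $Z_m=\{z\in C:\|z\|\le m\}$. Weakly compact convex sets have the RNP by Lemma 1. □

For instance, no such method exists on the set $C$ of probability densities in $L_1[0,1]$. On the other hand, the convex sets $Z_m=\{z\in C:\int z\log(1+z)\le m\}$ are weakly compact by the Dunford–Pettis theorem. So (5) converges in $L_1$ for every continuous pseudomonotone $A:C\to L_\infty$ for which (1) has a solution of finite entropy.

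## 5. NUMERICAL EXAMPLE

The iterates in the following nonreflexive example can be found in closed form.

**Example 1.** Let $C=E=\ell_1$, with coordinates $i\ge0$ and unit vectors $e_i$, and let $X=c_0$. Put $b(i)=2^{-i}$ and $Ax=(x(0)-1)e_0$. Let $Ux$ be obtained from $x$ by replacing $x(i)$ with $b(i)$ at the first index $i\ge1$ that maximizes $|x(i)-b(i)|$.

Take $\Phi(z,x)=\|z-x\|_1$. Then $U$ is $\Phi$-quasi-nonexpansive. It is $\Phi$-closed because $\|x-Ux\|_1=\max_{i\ge1}|x(i)-b(i)|$ is continuous. Here $\Omega=\{b\}$.

Use the selector of Lemma 4(ii) with $x_0=0$, and take $v_n=x_n+e_0$. Each $C_n$ is a product of intervals. Each step halves the first largest discrepancy $b(i)-x_n(i)$ with $i\ge1$. It also adds $t_n$ to $x_n(0)$ if the result is less than 1.

After $n=k(k+1)/2$ steps, the discrepancy is $2^{-k}$ at coordinate $0$, $2^{-k-1}$ at coordinates $1,\dots,k$, and $2^{-i}$ at each $i>k$. Hence $\|x_n-b\|_1=(k+4)2^{-k-1}$.

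Table 1. Errors in Example 1, rounded from the exact formula

| $n$ | $\lVert x_n-b\rVert_1$ |
|---|---|
| 0 | $2$ |
| 3 | $7.50\times10^{-1}$ |
| 15 | $1.41\times10^{-1}$ |
| 55 | $6.84\times10^{-3}$ |
| 120 | $2.90\times10^{-4}$ |
| 210 | $1.14\times10^{-5}$ |

**Remark 2.** These results go beyond [15, Theorem 1] in three respects.

(i) The space need not be 2-uniformly convex, uniformly smooth or even reflexive. It suffices that the cuts be $\sigma$-closed and that a solution lie in prescribed $\sigma$-compact convex sets with the RNP. Both conditions are automatic in [15].

(ii) Lipschitz continuity is weakened to continuity. Monotonicity and quasi-nonexpansiveness are weakened to $M\cap Z\ne\emptyset$.

(iii) The conditions on the prescribed sets are necessary for every method based on point evaluations, and not only for (5).

## 6. CONCLUDING REMARKS

For $X$-valued monotone problems with a solution in prescribed bounded $\sigma$-closed convex sets, compactness and the Radon–Nikodým property decide exactly whether a convergent method exists. When they hold, algorithm (5) converges in norm and also handles the fixed point constraint. When either fails, neither weak convergence nor randomization with success probability $3/4$ helps.

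No rate of convergence is claimed. Like (2), algorithm (5) retains all its cuts. The general selector is defined by transfinite recursion, although in the cases of Lemma 4 a convex minimization replaces it. Theorem 2 concerns point evaluations of $A$ and does not cover methods that are given exact resolvents.
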